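# Unlimited Stepsize Adjustment in the Self-Adaptive Relaxed-PPA Method: Three Counterexamples and a Convergent Variant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fu's self-adaptive relaxed-PPA method enlarges its two proximal parameters when a test fails and halves them when the test passes by a wide margin. The number of halvings is capped. We ask what happens without the cap, for the corrector based on the diagonal metric. In the primal-dual order, the iterates can converge to an infeasible point although the test never fails. For relaxation factors $\gamma\ge 1/2$, we find the exact threshold on the initial parameters for this failure. For $1<\gamma<2$ and small initial parameters, Fu's enlargement rule can make the method cycle on a feasible linear program in two variables. In the dual-primal order, the same rule can produce a nonoptimal limit from small initial parameters, for an objective that is finite only on a half-plane. However, if a failed test first undoes an earlier halving, the dual-primal order needs no cap. Whenever a saddle point exists, its primal iterates then converge to a solution, and the ergodic gap is $O(1/N)$.

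## 1. Introduction

We study the problem

$$\min\{\theta(x)\mid Ax=b\ (\text{or }Ax\ge b),\ x\in\mathcal X\},\tag{1}$$

where $0\ne A\in\mathbb R^{m\times n}$ and $\mathcal X$ is closed and convex. Two assumptions are made throughout.

**Assumption 1.** The function $\theta$ is finite, convex and lower semicontinuous on $\mathcal X$.

**Assumption 2.** The Lagrangian of (1) has a saddle point.

Fu [1] proposed a relaxed proximal point algorithm (PPA) for (1) that needs no estimate of $\|A\|$. Its parameters $r,s$ are enlarged until a computable test holds, and its Step 5 halves both when the test holds by a wide margin. Remark 7 of [1] limits the number of halvings as a precaution against divergence, but gives no example. The two subproblems can be solved in either order, and [1] finds no reason in advance to prefer one.

It is not obvious that the cap is needed. Every accepted step is a contraction step, and a halving follows only a particularly successful one. Projection methods use a similar device without any cap [2]. We therefore ask: *can Step 5 be left on forever, and does the answer depend on the order?*

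We answer this for the diagonal corrector, called $G=H$ in [1], which was the faster of the two correctors tested there. We consider Fu's enlargement rule, Adaptation-I, and a small modification that we call rollback. The table shows whether the primal iterates converge to a solution for all problems satisfying Assumptions 1 and 2 and all initial data.

| Order | Adaptation-I | Rollback |
|---|---|---|
| Primal-dual | No (Theorems 6 and 7) | No (Theorem 6) |
| Dual-primal | No (Theorem 8) | **Yes** (Theorem 5) |

In [1], $\theta$ is finite on all of $\mathbb R^n$. Among the counterexamples, only Theorem 8 uses the extra generality of Assumption 1.

Section 2 fixes notation, and Section 3 reviews related methods. Section 4 states the algorithms. Section 5 proves convergence, Section 6 constructs the counterexamples, and Section 7 concludes.

## 2. Preliminaries

Let $\Lambda=\mathbb R^m$ for equality constraints and $\Lambda=\mathbb R^m_+$ for inequality constraints. Write $u=(x,\lambda)$, $\Omega=\mathcal X\times\Lambda$, and

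$$L(x,\lambda)=\theta(x)-\lambda^T(Ax-b).$$

Let $\theta^*$ be the optimal value. Under Assumption 2, the saddle points form a product $\mathcal X^*\times\Lambda^*$, where

$$\mathcal X^*=\Big\{x\in\mathcal X\ \Big|\ \sup_{\lambda\in\Lambda}L(x,\lambda)\le\theta^*\Big\},\qquad \Lambda^*=\Big\{\lambda\in\Lambda\ \Big|\ \inf_{x\in\mathcal X}L(x,\lambda)\ge\theta^*\Big\}.\tag{2}$$

For $r,s>0$, put $H=\operatorname{diag}(rI_n,sI_m)$ and

$$\operatorname{prox}_r(a)=\operatorname{argmin}\Big\{\theta(x)+\frac r2\|x-a\|^2\ \Big|\ x\in\mathcal X\Big\}.$$

The projection onto $\Lambda$ is denoted by $P_\Lambda$.

## 3. The Existing Related Methods

### 3.1. Methods with a Fixed Metric

Predictor-corrector schemes with asymmetric proximal matrices were studied by He and Yuan [3], You, Fu and He [4], and Latafat and Patrinos [5]. Their contraction arguments use a fixed metric. The projection methods of He and Liao [2] and the linesearch of Malitsky and Pock [6] allow the stepsize to rise and fall infinitely often. In [2] and in the basic method of [6], a single scalar varies, so the metric keeps its shape.

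### 3.2. Methods with a Varying Metric

When the shape of the metric varies, the standard hypothesis is that the changes are summable. It appears in He, Yang and Wang [7], Combettes and Vũ [8], Goldstein et al. [9], and Lorenz and Tran-Dinh [10]. The last two papers also point out that unrestricted changes can cause divergence.

These results do not decide our question, because the parameters in [1] cannot be varied at will. Each change must be triggered by the iterates, and the trigger for a halving is very restrictive.

## 4. The Relaxed-PPA Method without a Cap

### 4.1. The Basic Iteration

Given $u^k$ and $(r,s)$, the *primal-dual* predictor $\tilde u=(\tilde x,\tilde\lambda)$ and direction $d=(d_x,d_\lambda)$ are

$$\begin{aligned}\tilde x&=\operatorname{prox}_r(x^k+A^T\lambda^k/r),&\tilde\lambda&=P_\Lambda[\lambda^k-(A\tilde x-b)/s],\\ d_x&=x^k-\tilde x+A^T(\lambda^k-\tilde\lambda)/r,&d_\lambda&=\lambda^k-\tilde\lambda.\end{aligned}\tag{3}$$

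The *dual-primal* ones are

$$\begin{aligned}\tilde\lambda&=P_\Lambda[\lambda^k-(Ax^k-b)/s],&\tilde x&=\operatorname{prox}_r(x^k+A^T\tilde\lambda/r),\\ d_x&=x^k-\tilde x,&d_\lambda&=\lambda^k-\tilde\lambda-A(x^k-\tilde x)/s.\end{aligned}\tag{4}$$

If $d=0$, then $u^k$ is a saddle point and the method stops. We consider infinite runs. Define

$$\alpha^*=\frac{(u^k-\tilde u)^THd}{\|d\|_H^2}=1\mp\frac{d_\lambda^TAd_x}{r\|d_x\|^2+s\|d_\lambda\|^2},\tag{5}$$

with the minus sign for (3) and the plus sign for (4).

> **Algorithm 1** (Algorithms 1 and 2 of [1], with $G=H$ and no cap).
>
> *Step 1.* Choose $\gamma\in(0,2)$, $\kappa>4$, $u^0\in\mathbb R^n\times\Lambda$ and $(r,s)=(r_{\rm in},s_{\rm in})$. Set $k=0$.
>
> *Step 2.* Compute $\tilde u$, $d$ and $\alpha^*$.
>
> *Step 3.* If $\alpha^*<1/4$, enlarge $(r,s)$ and return to Step 2.
>
> *Step 4.* Set $\alpha_k=\gamma\alpha^*$ and $u^{k+1}=u^k-\alpha_kd$.
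>
> *Step 5.* If $\alpha^*\ge\kappa$, halve $r$ and $s$. Increase $k$ and return to Step 2.

An execution of Step 2 is called a *trial*. The symbols $r_k,s_k,H_k,\tilde u^k,d^k,\alpha_k^*$ refer to the accepted trial of iteration $k$. We put

$$K=\frac{\|A\|^2}{r_{\rm in}s_{\rm in}},\qquad\bar\kappa=\max\{\kappa,2/\gamma\}.$$

Note that $\bar\kappa=\kappa$ when $\gamma\ge1/2$.

**Remark 3.** By (5), $|\alpha^*-1|\le\|A\|/(2\sqrt{rs})$. Hence every trial with $rs\ge\frac49\|A\|^2$ is accepted, and a halving requires $rs\le\|A\|^2/(4(\kappa-1)^2)$.

### 4.2. Adaptive Strategies

Fix $\tau_1,\tau_2>1$. Fu enlarges the parameters as follows.

> **Algorithm 2** (Adaptation-I). If $r\|d_x\|^2\ge\tau_1s\|d_\lambda\|^2$, double $s$. If $\tau_2r\|d_x\|^2\le s\|d_\lambda\|^2$, double $r$. Otherwise multiply both by $3/2$.

In [1] this rule is written out for (3). In the dual-primal order we apply it to the blocks in (4). Our modification keeps one additional counter.

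> **Algorithm 3** (Rollback). Start with $c=0$, and add one to $c$ at each halving. When a trial is rejected and $c>0$, double both parameters and subtract one from $c$. When a trial is rejected and $c=0$, apply Adaptation-I.

## 5. Convergence Analysis

Write $\Gamma_k(u)=L(\tilde x^k,\lambda)-L(x,\tilde\lambda^k)$. The following lemma is the contraction estimate of [1, 3] with the gap term retained.

**Lemma 4.** *In either order, every $u\in\Omega$ satisfies*

$$\Gamma_k(u)\le(u^k-u)^TH_kd^k-\alpha_k^*\|d^k\|_{H_k}^2,\tag{6}$$

$$2\alpha_k\Gamma_k(u)+\frac{\gamma(2-\gamma)}{16}\|d^k\|_{H_k}^2\le\|u^k-u\|_{H_k}^2-\|u^{k+1}-u\|_{H_k}^2.\tag{7}$$

*Proof.* Adding the optimality conditions of the two subproblems gives $\Gamma_k(u)\le(\tilde u^k-u)^TH_kd^k$. By (5), this is (6). The right side of (7) equals $2\alpha_k(u^k-u)^TH_kd^k-\alpha_k^2\|d^k\|_{H_k}^2$. Now apply (6) and $\alpha_k^*\ge1/4$. □

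Let $J=\max\{0,\lceil\log_2(4K/9)\rceil\}$, let $H_{\rm in}$ be the initial value of $H$, and let $c_k$ be the counter at the accepted trial of iteration $k$.

**Theorem 5.** *Run Algorithm 1 with rollback. The following statements hold even if the condition $\alpha^*\ge\kappa$ in Step 5 is replaced by an arbitrary one.*

*(i) The first $N$ iterations use at most $2N+J$ trials. A weighted average $(\bar x,\bar\lambda)$ of their accepted predictors satisfies*

$$L(\bar x,\lambda)-L(x,\bar\lambda)\le\frac{2^{J+1}\|u^0-u\|_{H_{\rm in}}^2}{\gamma N}\qquad\text{for all }u\in\Omega.$$

*(ii) In the dual-primal order, $x^k$ and $\tilde x^k$ converge to the same point of $\mathcal X^*$. In the primal-dual order, $\lambda^k$ and $\tilde\lambda^k$ converge to the same point of $\Lambda^*$.*

*(iii) In either order, if $\sum_k4^{-c_k}=\infty$, then $u^k$ converges to a saddle point.*

*Proof.* The pair $2^c(r,s)$ changes only when Adaptation-I is called, and then $c=0$. Each call at least doubles the product of its entries. By Remark 3 there are at most $J$ calls. Every other rejection undoes a halving, which gives the bound on the number of trials.

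Let $j_k$ be the number of calls before the accepted trial of iteration $k$, and set

$$D_k=2^{c_k-j_k}H_k,\qquad\omega_k=2^{c_k-j_k}\alpha_k\ge2^{-J}\gamma/4.$$

A call multiplies each parameter by a number in $[1,2]$. Thus $D_k$ is nonincreasing and eventually constant, $2^{-J}H_{\rm in}\preceq D_k\preceq H_{\rm in}$, and $H_k\preceq2^JH_{\rm in}$. From (7),

$$2\omega_k\Gamma_k(u)+\frac{\gamma(2-\gamma)}{16}\|d^k\|_{D_k}^2\le\|u^k-u\|_{D_k}^2-\|u^{k+1}-u\|_{D_{k+1}}^2.\tag{8}$$

Summing (8) and using convexity proves (i), with weights proportional to $\omega_k$.

For a saddle point $u^*$ we have $\Gamma_k(u^*)\ge0$. Hence $\|u^k-u^*\|_{D_k}$ is nonincreasing, $u^k$ is bounded, and $\sum_k\|d^k\|^2<\infty$. By (6), $\limsup_k\Gamma_k(u)\le0$ for each $u\in\Omega$. Taking first $x=x^*$ and then $\lambda=\lambda^*$, we obtain

$$\limsup_kL(\tilde x^k,\lambda)\le\theta^*\le\liminf_kL(x,\tilde\lambda^k)\qquad\text{for all }u\in\Omega.$$

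By (2) and lower semicontinuity, all cluster points of $\tilde x^k$ lie in $\mathcal X^*$, and all cluster points of $\tilde\lambda^k$ lie in $\Lambda^*$.

In the dual-primal order, $x^k-\tilde x^k=d_x^k\to0$. We finish with Opial's argument [11]. If $x'$ and $x''$ are cluster points of $x^k$, then $(x',\lambda^*)$ and $(x'',\lambda^*)$ are saddle points. Subtracting the two convergent squared distances shows that $(x'-x'')^Tx^k$ converges, so $x'=x''$. In the primal-dual order, the same argument applies to $\lambda^k$, since $\lambda^k-\tilde\lambda^k=d_\lambda^k\to0$. This proves (ii).

Finally, (3) and (4) give $\|u^k-\tilde u^k\|\le C2^{c_k}\|d^k\|$ for a constant $C$. Under the hypothesis of (iii), it follows that $\liminf_k\|u^k-\tilde u^k\|=0$. Some cluster point of $u^k$ is therefore a saddle point, and (8) gives convergence to it. □

## 6. Counterexamples

Rescaling $A,b,\lambda,s$ preserves $K$ and the primal iterates, so we take $\|A\|=1$. In each example we first prescribe the predictors and then build a problem that produces them. This is the standard interpolation approach; see [12, Theorem 24.8] and, for cycles, [13]. The symbols $O$ and $o$ refer to $K\to\infty$ with $\gamma,\kappa,\tau_1,\tau_2$ fixed, uniformly in $k$.

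In the first two examples, the only linear constraint is $z=0$, where $z$ is the last coordinate of $x$. A primal-dual trial with $K'=1/(rs)$ then has

$$\begin{gathered}d_\lambda=\tilde z/s,\qquad d_z=z+(K'-1)\tilde z,\\ \alpha^*=1-\frac{K'\tilde zd_z}{\|d_x\|^2+K'\tilde z^2},\qquad\frac{r\|d_x\|^2}{s\,d_\lambda^2}=\frac{\|d_x\|^2}{K'\tilde z^2}.\end{gathered}\tag{9}$$

### 6.1. An Infeasible Limit

**Theorem 6.** *Use either enlargement rule.*

*(i) If $K<4(\kappa-1)^2$, no halving occurs, and $u^k$ converges to a saddle point in either order.*

*(ii) If $K>4(\bar\kappa-1)^2$, there are a differentiable, strictly convex $\theta:\mathbb R\to\mathbb R$ and a starting point with the following property. On $\min\{\theta(z)\mid z=0\}$, the primal-dual method accepts every trial, but $z^k$ converges to a nonzero number.*

*For $\gamma\ge1/2$, the two thresholds coincide.*

*Proof.* Part (i) follows from Remark 3 and Theorem 5(iii), because the two rules agree when no halving occurs.

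For (ii), choose $a\in[2(\bar\kappa-1),\sqrt K]$, so that $a>6$. Start from $z^0=-1$, $\lambda^0=0$, and prescribe

$$r_k=2^{-k}r_{\rm in},\qquad K_k=4^kK,\qquad\tilde z^k=-\frac{z^k}{K_k-1+a}.$$

By (9), $d_z^k=-a\tilde z^k$ and

$$\alpha_k^*=1+\frac{K_ka}{K_k+a^2}\in\Big[1+\frac a2,\ 1+a\Big].$$

Thus every trial is accepted and followed by a halving, as prescribed, and $\alpha_k\ge2$. The corrector gives

$$z^{k+1}=(1-q_k)z^k,\qquad q_k=\frac{\alpha_ka}{K_k-1+a},\qquad\lambda^{k+1}=\lambda^k-\alpha_kr_kK_k\tilde z^k.$$

For $k\ge1$ we have $0<q_k\le\frac73\,4^{-k}$. The equation $q_0=1$ is a nontrivial polynomial equation in $a$, and we choose $a$ to avoid its roots. Then $z^k\to z^\infty\ne0$. Also, $|\lambda^{k+1}-\lambda^k|\le2(1+a)r_k|z^k|$, so $\lambda^k$ has a limit $\lambda^\infty$.

The prescribed predictor is the true one exactly when

$$\theta'(\tilde z^k)=g_k:=\lambda^k+r_k(z^k-\tilde z^k)=\lambda^k-r_k(K_k+a)\tilde z^k.$$

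Since $\alpha_kK_k>K_k+a$, the number $g_k$ lies strictly between $\lambda^k$ and $\lambda^{k+1}$. For $k\ge1$, the numbers $\tilde z^k$ have one sign and decrease strictly in modulus to zero. Hence the points $(\tilde z^k,g_k)$ with $k\ge1$, together with their limit $(0,\lambda^\infty)$, lie on a strictly increasing graph. If $q_0<1$, the same argument includes $k=0$.

If $q_0>1$, then $\tilde z^0>0>\tilde z^k$ for $k\ge1$, and we must check that $g_0>\lambda^\infty$. In this case $\alpha_0>a>6$. Moreover, $\alpha_0a\le2a+K$, which gives $0<z^1\le(1+a)\tilde z^0$. Therefore

$$\lambda^\infty-\lambda^1\le2(1+a)^2r_0\tilde z^0<(5a^2-a)r_0\tilde z^0\le g_0-\lambda^1.$$

In both cases, define $\theta'$ by joining consecutive points linearly and extending with slope one. This function is continuous and strictly increasing, and its primitive has the required properties. □

In this example the predictors still converge to the solution, and $r_ks_k\to0$. In the next one, the predictors fail as well, and $r_ks_k$ is constant.

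### 6.2. A Cycle on a Linear Program

**Theorem 7.** *Let $1<\gamma<2$. For every sufficiently large $K$, there is a bounded convex polygon $\mathcal X\subset\mathbb R^2$, with the origin in its interior, that has the following property. On*

$$\min\{0\mid z=0,\ (y,z)\in\mathcal X\},$$

*the primal-dual method with Adaptation-I has a run such that, for some $T\ge1$ and all $k$,*

$$x^{k+T}=-x^k,\qquad\tilde x^{k+T}=-\tilde x^k,\qquad r_ks_k=1/K.$$

*Both sequences violate the constraint by at least $1$ in every period.*

*Proof.* **Coordinates.** For accepted parameters with $rs=1/K$, put

$$w=-\frac z{K-1},\qquad h=s\lambda-w,\qquad p=(y,w).$$

Then $\tilde x$ is the projection of $p+(0,Kh)$ onto $\mathcal X$. We choose a number $\delta\in[0,Kh)$ and prescribe

$$\tilde x=p+(v,\delta),\qquad v=\sqrt{\delta(Kh-\delta)}.\tag{10}$$

By (9), $d_x=(-v,(K-1)\delta)$ and

$$\alpha^*=1-\frac{(K-1)\delta(w+\delta)}{\delta h+(K-2)\delta^2+(w+\delta)^2}.\tag{11}$$

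If the next accepted parameters are again $(r,s)$, the update is

$$p^+=p+\alpha(v,\delta),\qquad h^+=h-\alpha(w+2\delta).\tag{12}$$

If they are $(r/2,2s)$, the second formula becomes

$$h^+=2[h-\alpha(w+2\delta)]+w^+.\tag{13}$$

We start from $(w_0,h_0)=(-1,1)$ and steer this state to $(1,-1)$ in three phases.

**Phase 1.** Let $\ell=\lceil\frac34\log_2K\rceil$. For $k<\ell$, take $\delta_k=\kappa/K$ and use (13). As long as $w=-1+o(1)$ and $0<h=O(K^{3/4})$, we have

$$\alpha^*=1+\kappa+o(1),\qquad h^+=2h+2\alpha-1+o(1).$$

Induction therefore gives, for $k\le\ell$ and a constant $C$ independent of $K$,

$$w_k=-1+O(K^{-1}\log K),\qquad2^k\le h_k\le C2^k.\tag{14}$$

Each of these $\ell$ steps is accepted and triggers a halving.

**Phase 2.** Fix $\eta_0\in(0,1/2]$ with $\gamma(1\pm\eta_0/2)\in(1,2)$. Let $\eta\in[\eta_0/50,\eta_0]$ and $\beta=\eta/K$. We take *full steps* $\delta=\beta^2h$ until $w$ reaches $1$, reducing $\delta$ in the last step so that $w^+=1$ exactly. For $h>0$ and $0\le\delta\le\beta^2h$, (11) gives

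$$|\alpha^*-1|\le\frac K2\sqrt{\delta/h}\le\frac\eta2.$$

These steps are therefore accepted, trigger no halving, and have $1<\alpha<2$.

To follow them, define

$$\zeta=w+\beta^2h+i\beta\sqrt{1-\beta^2}\,h,\qquad|\zeta|^2=w^2+2\beta^2wh+\beta^2h^2.$$

By (12), a full step multiplies $\zeta$ by $1-\alpha\beta^2-i\alpha\beta\sqrt{1-\beta^2}$. It turns $\zeta$ clockwise through an angle in $[\beta/2,3\beta]$ and multiplies $|\zeta|^2$ by a number in $[1-\beta^2,1]$. By (14),

$$1+(1-o(1))\eta^2K^{-1/2}\le|\zeta_\ell|^2\le1+o(1).$$

Hence $|\zeta|^2\ge1+\frac12\eta^2K^{-1/2}$ for at least $7/\beta$ full steps. While $|w|\le1$, these bounds force

$$\tfrac12K^{3/4}\le|h|\le2/\beta.$$

A step changes $h$ by at most $3$. So $h$ stays positive, $w$ increases, and $\zeta$ stays in the upper half-plane. The phase must therefore end within $2\pi/\beta+1\le7/\beta$ steps, with $0<h\le2/\beta+3$. Each step increases $w$ by at most $4\beta$, so the phase lasts at least $1/(4\beta)$ steps.

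The shortened last step is uniquely determined. Indeed, there $w\ge1/2$, and $E=1-\alpha^*$ lies in $[0,1/4]$. The denominator in (11) increases with $\delta$, so $\delta\,\partial_\delta E\le2E$. Consequently $\partial_\delta(\delta\alpha^*)\ge1-3E>0$.

**Phase 3.** Once $w=1$, take $\delta=v=0$. Then $\alpha^*=1$, the point $p$ is fixed, and $h$ decreases by $\gamma$ per step. For the moment, continue this recursion even after $h$ becomes negative.

**Closing the orbit.** Each $(w_k,h_k)$ depends continuously on $\eta$. This holds because the shortened step is continuous and vanishes at $w=1$, while after Phase 1 the inequality $w<1$ implies $h\ge K^{3/4}/2$.

Put $T=\ell+\lceil10K/\eta_0\rceil$. For $\eta=\eta_0$, at least $3/\beta$ steps of Phase 3 precede iteration $T$, so $h_T<-1$. For $\eta=\eta_0/50$, Phase 2 has not ended by then, so $h_T>0$. Choose $\eta$ with $h_T=-1$. Then $w_T=1$, and $h_k\ge\gamma-1>0$ for all $k<T$. The recursion does not involve $y^0$, so we can choose $y^0$ to make $p^T=-p^0$.

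**The polygon.** When $\delta_k>0$, the segment $[p^k,p^{k+1}]$ has slope $\sqrt{\delta_k/(Kh_k-\delta_k)}$. The ratio $\delta_k/h_k$ decreases strictly in Phase 1, ending at order $K^{-7/4}$. It then equals $\beta^2=O(K^{-2})$, except in the shortened step, where it is no larger. Thus $p^0,\dots,p^T$ form a concave chain from $p^0$ to $-p^0$, and the chain is not straight.

Let $\mathcal X=\operatorname{conv}\{\pm p^0,\dots,\pm p^T\}$. The chain is its upper boundary, and the origin is interior. If $\delta_k>0$, the point (10) lies on $[p^k,p^{k+1}]$ because $\alpha_k>1$. The vector

$$p^k+(0,Kh_k)-\tilde x^k=(-v_k,\ Kh_k-\delta_k)$$

is perpendicular to this segment and points outward. In Phase 3 this vector points straight up, and $\tilde x^k=p^T$ is the highest point of $\mathcal X$. Hence (10) is the true predictor for every $k<T$.

**The rejected trials.** It remains to justify (13). After a halving from $(r,s)$, consider trials with $(r/2,s/2)$, $(r/2,s)$ and $(r/2,2s)$. They have the same $\tilde x$, since in (3) this point does not depend on $s$. The first two have $K'=jK$ with $j=4$ and $j=2$. For these, (9) and (14) give

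$$\tilde z=-1+o(1),\qquad v^2=O(K^{3/4}),\qquad d_z=-(j-1)K(1+o(1)).$$

Thus $\alpha^*=1-j/(j-1)+o(1)<0$, and $r\|d_x\|^2/(s\,d_\lambda^2)$ is of order $K$. Both trials are rejected, and Adaptation-I doubles $s$ each time. The third trial is the prescribed one.

At iteration $T$, the state $(p,h)$ is the negative of the initial state. The iteration in these coordinates depends on the parameters only through $rs$, and $\mathcal X=-\mathcal X$. The run therefore repeats with reversed signs. Finally, $z^0=K-1$ and $\tilde z^{T-1}=1$. □

### 6.3. A Nonoptimal Limit in the Dual-Primal Order

The last example shows that rollback cannot be omitted from Theorem 5(ii).

**Theorem 8.** *Let $0<\gamma<2$. For every sufficiently large $K$, there are a problem (1) satisfying Assumptions 1 and 2 and a starting point for which the primal iterates of the dual-primal method with Adaptation-I converge to a feasible point that is not optimal. The problem has two variables and two inequality constraints, and $\mathcal X$ is a half-plane.*

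*Proof.* Let $\varepsilon=K^{-3/4}$ and $\sigma=\varepsilon^2K=K^{-1/2}$. Take

$$A=\operatorname{diag}(1,-\varepsilon),\qquad b=(b_1,0),\qquad\mathcal X=\{x\mid x_2\ge0\}.$$

We will choose $b_1$ so negative that $\tilde\lambda_1=0$ in every trial.

**The accepted steps.** These will have $r_ks_k=1/K$. Put $\xi_k=r_kx_2^k$, choose a number $t_k$, and prescribe

$$r_k(x^k-\tilde x^k)=(\rho_k,1),\qquad\rho_k=(\lambda_1^k-t_k)/K.$$

For $\lambda_2^k\ge0$ and $\xi_k>1$, formulas (4) and (5) give

$$\begin{gathered}\tilde\lambda_2^k=\lambda_2^k+\varepsilon K\xi_k,\qquad d_\lambda^k=\big(t_k,\,-\varepsilon K(\xi_k-1)\big),\\ \alpha_k^*=1+\frac{t_k\rho_k+\sigma(\xi_k-1)}{\rho_k^2+1+t_k^2/K+\sigma(\xi_k-1)^2}.\end{gathered}\tag{15}$$

Let $B=2\bar\kappa+3$ and $X=B^2+4B$. Start with $\xi_0=X$ and $\lambda^0=(K,0)$, and take

$$t_k=\begin{cases}2\bar\kappa,&\xi_k\le X,\\-1,&\xi_k>X\text{ and }\lambda_1^k<K,\\0,&\text{otherwise}.\end{cases}$$

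After a step of the first kind, we prescribe $(r_{k+1},s_{k+1})=(2r_k,s_k/2)$, so that $\xi_{k+1}=2(\xi_k-\alpha_k)$. Otherwise the parameters are unchanged and $\xi_{k+1}=\xi_k-\alpha_k$. We claim that

$$X-B\le\xi_k\le2X,\qquad K-B^2\le\lambda_1^k\le K+B.\tag{16}$$

While (16) holds, $\rho_k=1+O(1/K)$ and $\alpha_k^*=1+t_k/2+o(1)$. So all the steps are accepted, $\gamma/4\le\alpha_k\le B$, and exactly the steps of the first kind trigger a halving.

Such a step lowers $\lambda_1$ by at most $B^2$ and moves $\xi$ into $[X+B^2,2X]$. Afterward, as long as $\lambda_1<K$, the number $\lambda_1$ rises by exactly the amount that $\xi$ falls. Hence $\lambda_1\ge K$ again at the next halving, and (16) follows by induction.

Halvings occur at bounded intervals, so $r_k$ grows geometrically. Thus $x^k$ and $\tilde x^k$ converge geometrically to a common limit, whose second coordinate is $\lim\xi_k/r_k=0$. Choose $x_1^0$ so that this limit is the origin.

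**The objective.** The prescribed predictor is the true one if $\theta$ has the subgradient

$$g^k=A^T\tilde\lambda^k+r_k(x^k-\tilde x^k)=(\rho_k,\ 1-\varepsilon\tilde\lambda_2^k)$$

at $\tilde x^k$. By (15),

$$g^k-g^{k+1}=\Big(O(1/K),\ \sigma\big[\alpha_k(\xi_k-1)+\xi_{k+1}-\xi_k\big]\Big),$$

$$r_k(\tilde x^k-\tilde x^{k+1})=\big[\alpha_k-1+r_k/r_{k+1}\big](1,1)+O(1/K).$$

Both brackets lie between positive constants independent of $K$. For the first, use $\xi_{k+1}\ge\xi_k-\alpha_k$. For the second, use $\alpha_k\ge2$ at a halving. Since $K\sigma\to\infty$,

$$(g^i-g^{i+1})^T(\tilde x^j-\tilde x^{j+1})>0\qquad\text{for all }i,j.\tag{17}$$

Define

$$f_k(x)=(g^k)^Tx+\sum_{i<k}(g^i-g^{i+1})^T\tilde x^i,\qquad f=\sup_kf_k.$$

We have $f_i(x)-f_{i+1}(x)=(g^i-g^{i+1})^T(x-\tilde x^i)$. By (17), at $x=\tilde x^k$ this is nonnegative for $i\ge k$ and nonpositive for $i<k$. Therefore $f(\tilde x^k)=f_k(\tilde x^k)$ and $g^k\in\partial f(\tilde x^k)$.

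The constant terms of the $f_k$ are bounded, $g_1^k=1+O(1/K)$, and $g_2^k\le1$. Hence $f$ is finite on $\mathcal X$, and $f(x_1,0)\to-\infty$ as $x_1\to-\infty$.

Let $\theta=\max\{f,-D\}$, where $D>0$ is so large that $f_0>-D$ within distance $8/r_k$ of $x^k$ for every $k$. Then $g^k\in\partial\theta(\tilde x^k)$, and $\theta$ attains its minimum $-D$ at some $x^*=(x_1^*,0)$. Choose $b_1\le\min\{0,x_1^*\}$ so negative that $\tilde\lambda_1=0$ in all trials. This is possible because $x^k$, $\lambda_1^k$ and $s$ are bounded. Now $(x^*,0)$ is a saddle point. The origin is feasible, but $\theta(0)\ge f_0(0)=0>-D$.

**The rejected trials.** Suppose iteration $k$ follows a halving. We must show that the trials $(r_k/j,s_k)$ with $j=4$ and $j=2$ are rejected, and that $r$ is doubled each time. Both use the multiplier $\tilde\lambda^k$.

Let $\hat x$ be the predictor of such a trial, and put $\hat q=(r_k/j)(x^k-\hat x)$ and $q=(\rho_k,1)$. Monotonicity of the subdifferential gives $(\hat q-q)^T(q-j\hat q)\ge0$, and hence $\|\hat q\|\le\|q\|\le2$. So $\|\hat x-x^k\|\le8/r_k$, and $\theta=f$ near $\hat x$. Every slope of $f$ in the direction $x_1$ is $1+O(1/K)$, so $\hat q_1=1+O(1/K)$. By (4) and (5),

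$$d_\lambda=\big(-(j-1)K+O(1),\ O(K^{1/4})\big),$$

$$\alpha^*=1+\frac{d_\lambda^TA\hat q}{\|\hat q\|^2+\|d_\lambda\|^2/(jK)}=1-\frac j{j-1}+o(1)<0.$$

The trial is rejected. The ratio $s\|d_\lambda\|^2/(r\|d_x\|^2)=\|d_\lambda\|^2/(jK\|\hat q\|^2)$ is of order $K$, so Adaptation-I doubles $r$, as required. □

## 7. Conclusions

For the diagonal corrector, the cap in [1] guards against two different failures. If both parameters tend to zero, the block that is predicted first can separate from its predictor. If halvings are answered by Adaptation-I, the ratio $r/s$ can drift without bound while the accepted product stays constant. Predicting the multiplier first protects the primal iterates from the first failure, and rollback removes the second. Together they give primal convergence without a cap, a lower bound on the parameters, or knowledge of $\|A\|$.

We have not treated the second corrector of [1]. We also do not know whether Theorem 8 holds with an objective that is finite everywhere, or whether separate positive lower bounds on $r$ and $s$ make Adaptation-I safe without rollback.
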